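# Exact Convergence Rates of Truncated Over-parameterized Shallow ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized shallow ReLU networks with weight decay are known to attain the minimax rates on Hölder classes when the noise level is constant and the output is truncated at a constant. We determine their rate for every noise bound $\varsigma\in[0,1]$ and every truncation level $B\in[1,\infty]$. Let $d\ge2$ and $\alpha<s:=(d+3)/2$. For every $C^\infty$ covariate density supported in the unit ball, the worst-case squared error of the optimally tuned estimator is
$$\Big(\frac{\varsigma^2}{n}\Big)^{\frac{2\alpha}{d+2\alpha}}+\min\Big\{\Big(\frac{B^{3/s}}{n}\Big)^{\frac{2\alpha}{d+3\alpha/s}},\ n^{-\frac{2\alpha}{d+3}}\Big\}$$
up to a factor $n^{o(1)}$. Hence the truncated estimator is polynomially suboptimal at low noise for every such $\alpha$, and the untruncated network is minimax optimal exactly when $\alpha\ge3/2$. The lower bound rests on a nonlocal effect. A faint oscillation of the regression function, placed where data are dense, forces the network to make large errors between the sample points of a distant region.

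## 1. Introduction

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ on the unit ball $\mathbb B^d$, and let $h(x)=\mathbb E[Y|X=x]$. A standard way to estimate $h$ is to fit a network $f_\theta(x)=\sum_{i=1}^Na_i\sigma((x^\top,1)w_i)$, with $\sigma(t)=\max\{t,0\}$ and $N>n$ neurons, by solving
$$\min_\theta\ \frac1n\sum_{i=1}^n(f_\theta(X_i)-Y_i)^2+\lambda\kappa(\theta),\qquad \kappa(\theta)=\sum_{i=1}^N|a_i|\|w_i\|_2. \tag{1}$$
This penalty is equivalent to weight decay (Neyshabur et al., 2015). We write $\widehat f_\lambda$ for the network given by any solution. For $\lambda=0$ we take a solution with the least $\kappa(\theta)$.

Yang and Zhou (2024) proved that this method attains the minimax rate $n^{-2\alpha/(d+2\alpha)}$, up to a logarithm, on the unit Hölder ball $\mathcal H^\alpha$ with $\alpha<(d+3)/2$. Their theorem holds for every $\mu$. It concerns the truncated function $\mathcal T_B\widehat f_\lambda=\max\{-B,\min\{B,\widehat f_\lambda\}\}$, and a single constant $B$ both bounds the noise and sets the truncation level. We ask what happens when these two roles are separated. *How much truncation does the network need, and does it benefit fully from cleaner data?*

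One might expect truncation to be a convenience of the proof, and the estimator to remain optimal as the noise decreases. Neither is true. Theorems 5 and 9 give the full dependence on the two levels. The table lists the exponent $e$ of the worst-case squared error $n^{-e+o(1)}$ in the main cases.

| | $B=1$ | $B=\infty$ | attained by other methods |
|---|---|---|---|
| noise at most $1$, best $\lambda$ | $\frac{2\alpha}{d+2\alpha}$ | $\frac{2\alpha}{d+\max\{2\alpha,3\}}$ | $\frac{2\alpha}{d+2\alpha}$ |
| no noise, best $\lambda$ | $\frac{2\alpha}{d+6\alpha/(d+3)}$ | $\frac{2\alpha}{d+3}$ | $\min\{\frac{2\alpha}d,1\}$ |
| no noise, $\lambda=0$ | $\frac{2\alpha}{d+3}$ | $\frac{2\alpha-3}{d}$ | $\min\{\frac{2\alpha}d,1\}$ |

The upper left entry is the result of Yang and Zhou. As an example, for noise-free Lipschitz functions in the plane, no choice of $\lambda$ takes the truncated estimator beyond $n^{-5/8}$, although $n^{-1}$ is attainable.

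The upper bounds follow from a short entropy argument. The main work is to show that the minimizers of (1) attain them, and that they do so for *every* smooth density. The mechanism resembles demodulation. The data in a dense region determine the rapidly oscillating part of the weight distribution, while part of its slowly varying component is left to the penalty. An $\ell^1$ penalty selects the component that centres the local median of the oscillation, which need not be its mean. We use the gap between median and mean to encode a random pattern, which the network then reproduces in a sparsely sampled region.

Section 2 collects the tools and Section 3 derives the rates. Section 4 discusses related work and the limits of the results. The remaining proofs are in Section 5.

## 2. The Variation Space and Sampling Inequalities

Throughout, $d\ge2$, $s=(d+3)/2$, $0<\alpha<s$, and $n$ is large. We call $\mu$ *smooth* if it has a density $\rho\in C^\infty(\mathbb R^d)$ that vanishes outside $\mathbb B^d$. Implied constants depend on $d$ and $\alpha$. In statements about smooth $\mu$ they may also depend on $\mu$ and on a fixed exponent $\epsilon$. We write $\mu_n$ for the empirical law of the $X_i$ and $\|\cdot\|_n$ for the $L^2(\mu_n)$ norm.

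For an affine function $\ell(x)=(x^\top,1)w$, put $\|\ell\|=\|w\|_2$. The variation norm $\gamma(f)$ is the least total variation of a measure $\nu$ on $\{\|\ell\|=1\}$ with $f=\int\sigma(\ell)\,d\nu$ on $\mathbb B^d$ (Bach, 2017). Let $\mathcal F_\sigma=\{\gamma<\infty\}$ and $\mathcal F_\sigma(M)=\{\gamma\le M\}$. We have $|f|\le\sqrt2\gamma(f)$ and $\gamma(f_\theta)\le\kappa(\theta)$.

Since $N>n$, Carathéodory's theorem shows that each $f\in\mathcal F_\sigma$ agrees on the sample with some $f_\theta$ having $\kappa(\theta)\le\gamma(f)$. For noise-free labels $Y_i=h(X_i)$, this gives
$$\|\widehat f_\lambda-h\|_n^2+\lambda\gamma(\widehat f_\lambda)\le\|f-h\|_n^2+\lambda\gamma(f),\qquad f\in\mathcal F_\sigma. \tag{2}$$
It also gives $\gamma(\widehat f_\lambda)\le\gamma(f)$ for all $\lambda\ge0$ whenever $f$ interpolates the data.

We use four known results. Parts (1)–(3) are from Yang and Zhou (2024): respectively Theorem 2, Section 5.2, and Theorem 5 combined with Lemma 10 as in the proof of Corollary 12. Part (4) is Theorem 1 of Mao et al. (2024).

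**Theorem 1.**

1. *For $h\in\mathcal H^\alpha$ and $1\le k\le n^{1/d}$, there is $\theta$ with $\kappa(\theta)\le k^{s-\alpha}$ and $\|f_\theta-h\|_\infty\lesssim k^{-\alpha}$.*
2. *For $0<\tau\le M$, the covering numbers satisfy $\log\mathcal N(\tau,\mathcal F_\sigma(M),\|\cdot\|_\infty)\lesssim(M/\tau)^{d/s}\log(1+M/\tau)$.*
3. *Suppose $|Y-h(X)|\le\varsigma$. Let $0<\delta\le M$ satisfy $C\varsigma^2(M/\delta)^{d/s}\log(2nM/\delta)\le n\delta^2$ for a suitable $C=C(d)$, and let $\lambda\ge8\delta^2/M$. With probability at least $1-c_1e^{-c_2n\delta^2/\varsigma^2}$,*
$$\|\widehat f_\lambda-h\|_n^2+\lambda\gamma(\widehat f_\lambda)\lesssim\inf_{\kappa(\theta)\le M}\|f_\theta-h\|_n^2+\lambda M+\delta^2.$$
4. *For $g\in H^s(\mathbb R^d)$, we have $\gamma(g)\lesssim\|g\|_{H^s}$.*

The next three lemmas relate a function to its sample values. They are proved in Section 5.

**Lemma 2.** *Let $\mu$ be arbitrary.*

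1. *For a class $\mathcal G$ and $\tau>0$, put $\mathcal E(\tau)=n^{-1}\log\big(n\,\mathcal N(\tau,\mathcal G,\|\cdot\|_\infty)\big)$. With probability at least $1-n^{-2}$, all $g\in\mathcal G$ satisfy*
$$\mu\{|g|>3\tau\}\le2\mu_n\{|g|>\tau\}+C\mathcal E(\tau),$$
*and also the inequality with $\mu$ and $\mu_n$ exchanged.*
2. *Let $|h|\le1\le B\le\infty$ and $1\le M\le n^2$. With probability at least $1-1/n$, all $f\in\mathcal F_\sigma(M)$ satisfy*
$$\|\mathcal T_Bf-h\|_{L^2(\mu)}^2\lesssim\|f-h\|_n^2+\min\{B,M\}^{3/s}M^{d/s}\,\frac{\log n}{n}.$$

**Lemma 3.** *Let $\mu$ be smooth and let $D$ be a fixed cube on which $\rho$ is bounded away from zero. With probability tending to one, all $g\in\mathcal F_\sigma$ satisfy*
$$\int_D|g|\,dx\lesssim\log n\,\Big(\int_D|g|\,d\mu_n+\Big(\frac{\log n}n\Big)^{s/d}\gamma(g)\Big).$$

**Lemma 4.** *Let $\mu$ be smooth, $U\subseteq\mathbb B^d$, and $\delta=(n\bar\rho\log n)^{-1/d}\le1$. Suppose that $\rho\le\bar\rho$ within distance $2\delta$ of $U$. With probability $1-O(1/\log n)$, every bounded function $u$ vanishing outside $U$ agrees on the sample with some $g$ satisfying $\gamma(g)\lesssim\delta^{-s}\|u\|_\infty$.*

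## 3. Nonparametric Regression

The levels $\varsigma\in[0,1]$ and $B\in[1,\infty]$ may depend on $n$. Let $\mathcal P(\mu,\varsigma)$ be the set of laws of $(X,Y)$ with $X\sim\mu$, $h\in\mathcal H^\alpha$ and $|Y-h(X)|\le\varsigma$. Write
$$\mathcal R(\lambda)=\|\mathcal T_B\widehat f_\lambda-h\|^2_{L^2(\mu)}.$$

A network that resolves $h$ down to scale $1/k$ has norm about $k^{s-\alpha}$. The corresponding error term in Lemma 2 is
$$V(k)=n^{-1}\min\{B,k^{s-\alpha}\}^{3/s}\,k^{d(s-\alpha)/s}.$$
The function $k^{2\alpha}V(k)$ is increasing, and it equals one at
$$k_*=\max\big\{(n/B^{3/s})^{1/(d+3\alpha/s)},\ n^{1/(d+3)}\big\}.$$

### 3.1 Optimally Tuned Weight Decay

**Theorem 5.** *Let $r_n=(\varsigma^2/n)^{2\alpha/(d+2\alpha)}+k_*^{-2\alpha}$.*

1. *There is a choice $\lambda\asymp r_n^{(s+\alpha)/(2\alpha)}\log n$ such that, for every $\mu$ and every law in $\mathcal P(\mu,\varsigma)$, the bound $\mathcal R(\lambda)\lesssim r_n\log n$ holds with probability $1-O(1/n)$.*
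2. *If $\mu$ is smooth, then for every $\epsilon>0$ and every data-dependent choice $\widehat\lambda\ge0$,*
$$\sup_{\mathcal P(\mu,\varsigma)}\mathbb P\big(\mathcal R(\widehat\lambda)\ge n^{-\epsilon}r_n\big)\longrightarrow1.$$

**Corollary 6.** *Let $\mu$ be smooth, and understand optimality over $\mathcal P(\mu,\varsigma)$ up to factors $n^{o(1)}$.*

1. *For $\varsigma=1$, the tuned estimator is minimax optimal if and only if $\alpha\ge3/2$ or $B\le n^{\frac{\alpha d}{3(d+2\alpha)}+o(1)}$.*
2. *For constant $B<\infty$, it is minimax optimal if and only if $\varsigma^2\ge n^{-\frac{2\alpha d}{d(d+3)+6\alpha}-o(1)}$.*

The lower bound rests on the following proposition, which does not refer to any algorithm.

**Proposition 7.** *Let $\mu$ be smooth and $\epsilon>0$. Suppose that $n^\epsilon\le K\le n^{-\epsilon}k$ and $k\le n^{1/d-\epsilon}$, and put $M=n^{-\epsilon}k^{s-\alpha}$. There is $h\in\mathcal H^\alpha$ with $\|h\|_\infty\lesssim Mk^{-s}$ for which the following hold with probability tending to one.*

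1. *Some function in $\mathcal F_\sigma(M)$ agrees with $h$ on the sample.*
2. *Every $f\in\mathcal F_\sigma(M)$ with $\|f-h\|_{L^1(\mu_n)}\le n^{-\epsilon}Mk^{-s}$ satisfies $\gamma(f)\ge M/2$ and*
$$\mu\big\{x:\ h(x)=0,\ |f(x)|\ge n^{-\epsilon}MK^{-s}\big\}\ge n^{-\epsilon}K^d/n.$$

The bad set has polynomially more mass than $1/n$, so truncation does not make it harmless. We first convert the proposition into an alternative for the estimator.

**Lemma 8.** *Let $\mu$ be smooth, $n^{2s\epsilon/\alpha}\le k\le n^{1/d-4\epsilon}$ and $M=n^{-\epsilon}k^{s-\alpha}$. There is $h\in\mathcal H^\alpha$ such that, for noise-free labels and with probability tending to one, every $\lambda\ge0$ satisfies $\gamma(\widehat f_\lambda)\le M$ and one of the following, where $C=C(d)$:*

- *(a) $\|\widehat f_\lambda-h\|_n>n^{-\epsilon}Mk^{-s}$ and $\mathcal R(\lambda)\ge n^{-C\epsilon}k^{-2\alpha}$;*
- *(b) $\gamma(\widehat f_\lambda)\ge M/2$ and $\mathcal R(\lambda)\ge n^{-C\epsilon}V(k)$.*

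**Proof.** Put $B'=\min\{B,k^{s-\alpha}\}$ and $K=n^\epsilon(k^{s-\alpha}/B')^{1/s}$. Then $n^\epsilon\le K\le n^\epsilon k^{1-\alpha/s}\le n^{-\epsilon}k$. Take $h$ from Proposition 7. Its first part gives $\gamma(\widehat f_\lambda)\le M$. Write $g=\widehat f_\lambda-h$ and $a=n^{-\epsilon}Mk^{-s}=n^{-2\epsilon}k^{-\alpha}$.

Suppose $\|g\|_{L^1(\mu_n)}\le a$. The second part of the proposition applies, and its threshold is $n^{-(s+2)\epsilon}B'\le B$. Since $B'^2K^d/n\ge V(k)$, we obtain (b).

Suppose instead that $\|g\|_{L^1(\mu_n)}>a$. Taking $f=0$ in (2) gives $\|g\|_n\le\|h\|_\infty\lesssim n^\epsilon a$. By the Paley–Zygmund inequality, $\mu_n\{|g|>a/2\}\gtrsim n^{-2\epsilon}$. Apply Lemma 2(1) to $\mathcal F_\sigma(M)-h$ with $\tau=a/6$. By Theorem 1(2),
$$\mathcal E(\tau)\lesssim n^{2\epsilon-1}k^d\log n=o(n^{-2\epsilon}).$$
Hence $\mu\{|g|>a/6\}\gtrsim n^{-2\epsilon}$. Since $|h|\le1/2$ and $B\ge1$, the truncated error is at least $a/6$ on this set. This gives (a). ∎

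**Proof of Theorem 5.** Put $k_\varsigma=(n/\varsigma^2)^{1/(d+2\alpha)}$ and $k=\min\{k_\varsigma,k_*\}$, so that $r_n\asymp k^{-2\alpha}$.

**Step 1.** Let $M=k^{s-\alpha}$, $\delta^2=C'k^{-2\alpha}\log n$ with $C'$ large, and $\lambda=8\delta^2/M$. Since $\varsigma^2k^d\le nk^{-2\alpha}$, parts (1) and (3) of Theorem 1 give
$$\|\widehat f_\lambda-h\|_n^2\lesssim k^{-2\alpha}\log n,\qquad\gamma(\widehat f_\lambda)\lesssim M,$$
with probability $1-O(1/n)$. Lemma 2(2) and $V(k)\le k^{-2\alpha}$ prove the upper bound.

**Step 2.** If $k_*\le k_\varsigma$, apply Lemma 8 with $k=k_*$ and arbitrarily small $\epsilon$. Both alternatives give $\mathcal R(\lambda)\ge n^{-C\epsilon}k_*^{-2\alpha}$, simultaneously for all $\lambda$.

**Step 3.** If $k_\varsigma<k_*$, we use the classical argument (Tsybakov, 2009, Chapter 2). Let $k'=n^\epsilon k_\varsigma$. Inside a cube where $\rho$ is bounded below, sums of disjoint bumps of width $1/k'$ give $e^{ck'^d}$ functions in $\mathcal H^\alpha$. They have size $O(k'^{-\alpha})$ and mutual $L^2(\mu)$ distances $\gtrsim k'^{-\alpha}$.

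We have $k'^{-\alpha}\le\varsigma(k_\varsigma^d/n)^{1/2}=o(\varsigma)$. So each of these functions is the regression function of a law in $\mathcal P(\mu,\varsigma)$ with $Y\in\{\pm\varsigma/2\}$. The Kullback–Leibler divergences between the samples are $O(nk'^{-2\alpha}/\varsigma^2)=o(k'^d)$. By Fano's inequality, any estimator has squared error $\gtrsim k'^{-2\alpha}$ with probability $1-o(1)$ under one of these laws. ∎

**Proof of Corollary 6.** We first exhibit a competing estimator. Fit piecewise polynomials of degree $\lceil\alpha\rceil-1$ by least squares on cubes of side $1/k$, where $k=\min\{k_\varsigma,n^{1/d}\}$. Then take the nearest element of $\mathcal H^\alpha$ in $\|\cdot\|_n$. Its expected squared empirical error is $O(k^{-2\alpha}+\varsigma^2k^d/n)=O(k^{-2\alpha})$.

The class $\mathcal H^\alpha$ has entropy $O(\tau^{-d/\alpha})$. Inequality (3) of Section 5.1, with $\tau_0=n^{-\alpha/d}$ and $\tau_1=1$, therefore shows that this estimator has rate
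$$(\varsigma^2/n)^{2\alpha/(d+2\alpha)}+n^{-\min\{2\alpha/d,1\}}$$
up to logarithms. The second term is polynomially smaller than $k_*^{-2\alpha}$, because $\alpha<s$. Together with Theorem 5 and Step 3 above, this shows that weight decay is optimal exactly when $k_\varsigma\le n^{o(1)}k_*$. Solving this inequality gives both statements. ∎

### 3.2 The Regularization Path Without Noise

**Theorem 9.** *Let $\mu$ be smooth, $\varsigma=0$, and let $\lambda=\lambda_n\in[0,1]$ be deterministic. Put*
$$k=\min\{\lambda^{-1/(s+\alpha)},n^{1/d}\},\qquad r_n=k^{-2\alpha}+V(k).$$
*For every $\epsilon>0$,*
$$\sup_{h\in\mathcal H^\alpha}\mathbb P\big(\mathcal R(\lambda)>n^\epsilon r_n\big)\to0,\qquad\sup_{h\in\mathcal H^\alpha}\mathbb P\big(\mathcal R(\lambda)\ge n^{-\epsilon}r_n\big)\to1.$$

In particular, a positive weight decay improves the worst-case rate polynomially even when the labels are exact.

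**Proof.** Let $f_\theta$ be the approximant from Theorem 1(1). If $k<n^{1/d}$, inserting it in (2) gives $\|\widehat f_\lambda-h\|_n^2\lesssim k^{-2\alpha}$ and $\gamma(\widehat f_\lambda)\lesssim k^{s-\alpha}$. If $k=n^{1/d}$, apply Lemma 4 to $h-f_\theta$ with $U=\mathbb B^d$. This gives an interpolant of norm $O(k^{s-\alpha}\log^{s/d}n)$. Since $\lambda\le k^{-s-\alpha}$, the same two bounds then hold up to logarithms. Lemma 2(2) gives the upper bound.

For the lower bound, take $\epsilon$ small. We apply Lemma 8 at a nearby scale $k'$, with $M'=n^{-\epsilon}k'^{s-\alpha}$.

If $k\ge k_*$, take $k'=n^{-4\epsilon}k$. Inserting the interpolant of Proposition 7(1) in (2) gives
$$\|\widehat f_\lambda-h\|_n^2\le k^{-s-\alpha}M'\le(n^{-\epsilon}M'k'^{-s})^2.$$
So (a) fails, and (b) gives $\mathcal R(\lambda)\ge n^{-O(\epsilon)}V(k)$.

If $k<k_*$, take $k'=n^{C_1\epsilon}k$ with $C_1=2s/\alpha+2/(s-\alpha)$. Then $\gamma(\widehat f_\lambda)\lesssim k^{s-\alpha}=o(M')$. So (b) fails, and (a) gives $\mathcal R(\lambda)\ge n^{-O(\epsilon)}k^{-2\alpha}$. ∎

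## 4. Discussions and Related Works

*Rates for neural network regression.* Parhi and Nowak (2023) obtained nearly minimax rates on the variation space, and Yang and Zhou (2024) treated Hölder classes. Li, Liu and Shi (2026) study path-norm regularization for powers of the ReLU. Nagler (2026) obtains optimal rates without logarithms for truncated deep networks. Optimality in this literature is established by comparison with lower bounds valid for all estimators. The term $k_*^{-2\alpha}$ is different in kind: it is an error made by weight decay that other estimators avoid.

*Truncation and optimistic bounds.* Truncation is standard in distribution-free regression (Györfi et al., 2002), and Mourtada et al. (2022) discuss its role for linear least squares. For $B=\infty$, Lemma 2(2) follows up to logarithms from the optimistic bound of Srebro et al. (2010). Treating the comparison of norms separately from the noise is in the spirit of Mendelson (2015). Our lower bounds show that the resulting estimates are attained by the trained network, in fixed dimension and at every truncation level.

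*Interpolation.* Joshi et al. (2024) showed that minimum-norm interpolation of noisy univariate data has diverging squared error, caused by spikes between neighbouring points. Li, Shi and Zhou (2026) study error estimates for minimum-norm interpolation in weighted variation spaces. The effect in Proposition 7 requires no noise, acts at a distance, and survives both regularization and truncation.

*Sources of the method.* Dual certificates come from super-resolution (Candès and Fernandez-Granda, 2014). Components invisible to the measurements are known as ghosts in tomography and in ridgelet analysis (Louis and Törnig, 1981; Sonoda et al., 2021). Subtracting local affine pieces in Lemma 3 follows an idea from the approximation of zonoids and networks (Matoušek, 1996; Siegel and Xu, 2024). For the standard probabilistic inequalities used below, see Boucheron et al. (2013).

*Limits of the results.* We determine exponents and leave the logarithmic factors open. The hard function depends on $n$, as is usual in minimax theory. The term $k_*^{-2\alpha}$ is realized by noise-free labels, which belong to every $\mathcal P(\mu,\varsigma)$. We do not determine the rate under a prescribed nondegenerate noise law. The construction also needs $d\ge2$ and a region of small density. Every smooth density has such a region, but the uniform law on the ball does not.

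## 5. Proofs

### 5.1 Proof of Lemma 2

If $g'$ belongs to a $\tau$-net and $\|g-g'\|_\infty\le\tau$, then
$$\{|g|>3\tau\}\subseteq\{|g'|>2\tau\}\subseteq\{|g|>\tau\}.$$
Bernstein's inequality for the middle sets and a union bound prove (1).

Apply (1) at the levels $\tau=2^{-j}\tau_1$ in $[\tau_0/2,\tau_1]$. Since $\sum_\tau\tau^2\mu_n\{|g|>\tau\}\lesssim\|g\|_n^2$, we get
$$\int\min\{|g|,3\tau_1\}^2d\mu\lesssim\|g\|_n^2+\tau_0^2+\sum_\tau\tau^2\mathcal E(\tau). \tag{3}$$
For (2), take $\mathcal G=\mathcal F_\sigma(M)-h$, $\tau_0=1/n$ and $\tau_1=\min\{B,M\}$. Then $|\mathcal T_Bf-h|\le\min\{|f-h|,3\tau_1\}$. By Theorem 1(2) and the identity $2-d/s=3/s$, the sum is $O(\tau_1^{3/s}M^{d/s}n^{-1}\log n)$. ∎

### 5.2 Proof of Lemma 3

Partition $D$ into cubes $Q$ of side $\delta\asymp(C\log n/n)^{1/d}$, with $C$ large. Fix $d+1$ small balls in the unit cube such that any choice of one point from each is uniformly affinely independent. With probability tending to one, the scaled copies of these balls in every $Q$ all contain points from the first half of the sample. Condition on that half.

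Let $Ig$ be the piecewise affine interpolant of $g$ at the chosen points, extended by zero outside $D$. On each $Q$, it is bounded by a constant times the sum of $|g|$ over the $d+1$ nodes. Put $e_g=g1_D-Ig$.

Let $\|\ell\|=1$. The function $e_{\sigma(\ell)}$ is $O(\delta)$, and it vanishes on every cube that misses $\{\ell=0\}$. Its second moment is therefore $O(\delta^3)$. Let $\mu'$ be the empirical law of the remaining $n'$ points, and let $\varepsilon_i$ be random signs. Symmetrization, contraction and the linearity of $g\mapsto e_g$ give
$$\mathbb E\sup_{\gamma(g)\le1}\Big|\int|e_g|\,d(\mu-\mu')\Big|\lesssim\mathbb E\sup_{\|\ell\|=1}\Big|\frac1{n'}\sum_i\varepsilon_ie_{\sigma(\ell)}(X_i)\Big|\lesssim\delta^{3/2}\sqrt{\frac{\log n}n}+\delta\frac{\log n}n+n^{-2}\lesssim\delta^s.$$
The second step uses Bernstein's inequality on an $n^{-2}$-net of the sphere. By Markov's inequality, the first supremum is at most $\delta^s\log n$ with probability tending to one.

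With probability tending to one, we also have $\mu(Q)+\mu'(Q)\lesssim n^{-1}\log n$ for all $Q$. Hence $\int|Ig|\,d(\mu+\mu')\lesssim\log n\int_D|g|\,d\mu_n$. The lemma now follows from
$$\int_D|g|\,d\mu\le\int|Ig|\,d(\mu+\mu')+\int_D|g|\,d\mu'+\int|e_g|\,d(\mu-\mu').\qquad∎$$

### 5.3 Proof of Lemma 4

Let $\varphi$ be a smooth bump supported in the unit ball, with $\varphi(0)=1$. For $X_i\in U$, let $I_i=\{j\ne i:|X_j-X_i|\le2\delta\}$, and define
$$L_i(x)=\varphi\Big(\frac{x-X_i}\delta\Big)\prod_{j\in I_i}\frac{(x-X_j)\cdot(X_i-X_j)}{|X_i-X_j|^2},\qquad S_i=\prod_{j\in I_i}\frac{C\delta^2}{|X_i-X_j|^2}.$$
Then $g=\sum_iu(X_i)L_i$ agrees with $u$ on the sample.

In the variable $(x-X_i)/\delta$, the $j$th factor of $L_i$ has $C^{d+2}$ norm $O(\delta/|X_i-X_j|)$ on the unit ball. The support of $L_i$ meets at most $|I_i|$ other supports. For $C$ large enough, the Cauchy–Schwarz inequality therefore gives
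$$\|g\|_{H^l}^2\lesssim\delta^{d-2l}\|u\|_\infty^2\sum_iS_i$$
for $l=0$ and $l=d+2$. By interpolation it also holds for $l=s$.

With probability $1-O(n^{-2})$, all distances between sample points exceed $n^{-2}$. Given $X_i\in U$, the expectation of $S_i$ on this event is at most
$$\Big(1+C\bar\rho\int_{n^{-2}\le|x|\le2\delta}\frac{\delta^2}{|x|^2}dx\Big)^n\le(1+C'\bar\rho\,\delta^d\log n)^n=O(1).$$
Moreover $n\mu(U)\lesssim\delta^{-d}/\log n$. By Markov's inequality, $\sum_iS_i\le\delta^{-d}$ with probability $1-O(1/\log n)$. Theorem 1(4) completes the proof. ∎

### 5.4 Networks with Oscillating Weights

Fix $x_*$ with $\rho(x_*)>0$ and a cube $D$ centred at $x_*$ on which $\rho$ is bounded below. Choose $r_0\le1/10$ with $\mathbb B(x_*,5r_0)\subseteq D$. We use orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ centred at $x_*$. Their orientation will be chosen later, and all estimates are uniform in it.

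For $z=(u,b)\in\mathbb R^{d-1}\times\mathbb R$, put
$$\ell_z(x)=t+u\cdot y+b,\qquad\omega(z)=\|\ell_z\|,\qquad T\nu(x)=\int\sigma(\ell_z(x))\nu(z)\,dz.$$
The norm $\|\ell_z\|$ still refers to the original coordinates. The function $\omega$ is smooth, $\omega\ge\sqrt{1+|u|^2}$, and $\gamma(T\nu)\le\int\omega|\nu|$.

Every affine $\ell$ either equals $c\ell_z$ with $c\ne0$ or is independent of $t$. For a function $F(z)$, define $F^\sharp(\ell)=|c|F(z)$ in the first case and $F^\sharp(\ell)=0$ in the second. Call a phase
$$\Theta(z)=\beta b+\zeta\cdot u+q|u|^2/2$$
*admissible* if $|q|\ge1$ and $|\beta-q|+|\zeta|\le r_0|q|$.

**Lemma 10.** *Let $\Theta$ be admissible and let $A$ be smooth and supported in $\{|z|\le2r_0\}$. The constants below depend on finitely many derivatives of $A$.*

1. *On $2\mathbb B^d$, we have $|\nabla^lT(Ae^{i\Theta})|\lesssim|q|^{l-s}$ for $0\le l\le d+2$.*
2. *There is a function $p=p[A,\Theta]$ supported in $D$, with $\|p\|_\infty\lesssim|q|^s$, such that for all affine $\ell$,*
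$$\Big|\int p\,\sigma(\ell)\,dx-(Ae^{i\Theta})^\sharp(\ell)\Big|\lesssim|q|^{-1/2}\|\ell\|.$$
*Its first derivatives in $(x,\beta,\zeta)$ are $O(|q|^{s+1})$.*

**Proof.** Write a Schwartz function on $\mathbb R^{d-1}$ as $a(y)=\int\widehat a(\vartheta)e^{i\vartheta\cdot y}d\vartheta$. The Fresnel formula states that
$$\int a(y)e^{iq|y-y_1|^2/2}dy=c_q\int\widehat a(\vartheta)e^{i\vartheta\cdot y_1-i|\vartheta|^2/(2q)}d\vartheta,\qquad|c_q|=(2\pi/|q|)^{(d-1)/2}. \tag{4}$$
The integral on the right is at most $\int|\widehat a|$ in modulus. It differs from $a(y_1)$ by at most $|q|^{-1/2}\int|\vartheta||\widehat a|$.

(1) The substitution $r=\ell_z(x)$ gives
$$T(Ae^{i\Theta})(x)=e^{-i\beta t}\int a(u)e^{i(\zeta-\beta y)\cdot u+iq|u|^2/2}du,\qquad a(u)=\int_0^\infty rA(u,r-t-u\cdot y)e^{i\beta r}dr.$$
Two integrations by parts in $r$ show that $a$ and its derivatives are $O(\beta^{-2})$. Formula (4) gives the case $l=0$. The other cases follow from
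$$\partial_tT\nu=-T(\partial_b\nu),\qquad\partial_{y_j}T\nu=-T(u_j\partial_b\nu). \tag{5}$$

(2) Put $y(u)=(qu+\zeta)/\beta$ and $\Gamma(z)=(-b-u\cdot y(u),y(u))$. Both $\Gamma$ and its inverse are polynomial maps with bounded coefficients. The function $\widetilde A=A\circ\Gamma^{-1}$ is supported in $\mathbb B(x_*,5r_0)$. With $q'=-\beta^2/q$, define
$$p=\partial_t^2F,\qquad F(t,y)=c_{q'}^{-1}\widetilde A(t,y)\,e^{-i\beta t-i|\beta y-\zeta|^2/(2q)}.$$
The bounds on $p$ and its derivatives are immediate.

Since $p$ annihilates functions that are affine in $t$, it suffices to treat $\ell=\ell_z$. Integrating by parts in $t$ and completing the square gives
$$\int p\,\sigma(\ell_z)\,dx=\int F(-b-u\cdot y,y)\,dy=e^{i\Theta(z)}c_{q'}^{-1}\int a(y)e^{iq'|y-y(u)|^2/2}dy,$$
where $a(y)=\widetilde A(-b-u\cdot y,y)$. We have $a(y(u))=A(z)$. A frequency $(\vartheta_0,\vartheta)$ of $\widetilde A$ becomes the frequency $\vartheta-\vartheta_0u$ of $a$. Hence $\int|\vartheta||\widehat a|\lesssim1+|u|\lesssim\omega(z)$, and (4) proves the claim. ∎

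### 5.5 Proof of Proposition 7

Set
$$R=\lceil n^{\epsilon/(20d)}\rceil,\qquad m=R^3,\qquad\rho_0=n^{-1-\epsilon/2}K^d.$$
Then $1/n\le\rho_0\le n^{-\epsilon}$, $mK/k\to0$ and $mk^{-1/2}\to0$. We call a quantity *negligible* if it is $O(n^{-L})$ for every $L$.

**Step 1. A sparsely sampled ball.** We claim that there is $x_0$ such that
$$\rho_0/2\le\rho\le2\rho_0\quad\text{on }\mathbb B(x_0,1/R). \tag{6}$$
Let $r=R^{-1/2}$. By continuity, the maximum of $\rho$ over some closed ball of radius $r$ equals $\rho_0$. Let $x_0$ attain this maximum.

On the concentric ball of radius $2r$, a Taylor polynomial of fixed large degree approximates $\rho$ within $n^{-2}$. This polynomial is at most $2\rho_0$ in modulus on the smaller ball. By equivalence of norms on polynomials, its gradient is $O(\rho_0/r)$ on the larger ball. Thus $|\rho-\rho_0|\lesssim n^{-2}+r\rho_0$ on $\mathbb B(x_0,r^2)$, which proves (6).

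This ball lies in $\mathbb B^d$ and is disjoint from $D$. Since $d\ge2$, we can orient the coordinates so that $x_0=(0,y_0)$.

**Step 2. Bumps on a lattice.** Let $J_1=\lfloor K/(8\sqrt dR^2)\rfloor$, and put
$$\Omega=x_0+\frac RK\{1,\dots,J_1\}^d,\qquad J=J_1^d,\qquad Z=J_1^{(d-1)/2}\log n.$$
Each $w=(t_w,y_w)\in\Omega$ lies in $\mathbb B(x_0,1/(8R))$ and has $Kt_w\in\mathbb Z$. Fix the following functions:

- a smooth $\chi\ge0$ supported in $\{|z|\le r_0\}$, with $\chi(0)>0$, scaled so that $\int\chi\omega=1$;
- a smooth $0\le\psi\le1$ supported in $\{|z|\le2r_0\}$ and equal to one on the support of $\chi$;
- the hat function $\Lambda(r)=\max\{1-|r|,0\}$;
- a nonzero Schwartz function $\varphi$ whose Fourier transform is even, nonnegative and supported in $\pm[1,2]$.

Then $\int\varphi\Lambda>0$, and $\varphi$ has a Schwartz antiderivative $\varphi_j$ of every order $j$. Define $G_w(z)=\varphi(K\ell_z(w))$ and $g_w=T(\chi G_w)$. For every $L$,
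$$|g_w(x)|\lesssim_LK^{-2}(1+K|x-w|)^{-L},\qquad x\in2\mathbb B^d. \tag{7}$$
To see this, integrate by parts repeatedly in $b$ over $\{\ell_z(x)>0\}$. Up to an error $O(K^{-L-2})$, this writes $g_w(x)$ as a finite sum of terms
$$K^{-j}\int a_j(u)\,\varphi_j\big(K(t_w-t+u\cdot(y_w-y))\big)\,du,\qquad j\ge2,$$
where the $a_j$ are uniformly smooth and supported in $\{|u|\le1\}$. If $|t_w-t|\ge2|y_w-y|$, use the decay of $\varphi_j$. Otherwise, integrate by parts in the direction $y_w-y$.

Let $\Delta_xf=f(t+1/K,y)-2f(t,y)+f(t-1/K,y)$. For a shift $\xi=(\xi_t,\xi_y)$ with $|\xi|\le1/K$, put $H_w(z)=\Lambda(K\ell_z(w+\xi))$. Then
$$K\Delta_{w+\xi}\,\sigma(\ell)=H_w^\sharp(\ell). \tag{8}$$
The substitution $r=K\ell_z(w)$ gives
$$\Delta_{w+\xi}\,g_w=K^{-1}\int\chi H_wG_w\,dz=K^{-2}\big(c_*+O(K|\xi|+1/R)\big), \tag{9}$$
where $c_*=\int\chi(u,-u\cdot y_0)\,du\cdot\int\varphi\Lambda\asymp1$.

**Step 3. Choice of signs.** Let $\phi(z)=k(b+|u|^2/2)$. Write $\Lambda(r)=\int\widehat\Lambda(\eta)e^{i\eta r}d\eta$, where $|\widehat\Lambda(\eta)|\lesssim(1+\eta^2)^{-1}$. The phases $\Theta_\eta=2\phi+\eta K(b+u\cdot(y_w+\xi_y))$ are admissible for $|\eta|\le m$. Define
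$$p_w=\operatorname{Re}\int_{|\eta|\le m}\widehat\Lambda(\eta)e^{i\eta K(t_w+\xi_t)}p[\psi,\Theta_\eta]\,d\eta,\qquad e_w(\ell)=\int p_w\sigma(\ell)\,dx-(\psi H_w\cos2\phi)^\sharp(\ell).$$
For $a\in\{-1,0,1\}^\Omega$, put $G_a=Z^{-1}\sum_wa_wG_w$, and define $H_a$, $p_a$ and $e_a$ in the same way. Call $a$ *regular* if the following hold.

- **(R1)** $|G_a|\le1$ and $|\partial_bG_a|\le K$ on the support of $\chi$.
- **(R2)** $|\nabla^lT(\chi G_ae^{ij\phi})|\le|jk|^{l-s}$ on $2\mathbb B^d$, for $1\le|j|\le2m$ and $0\le l\le d+2$.
- **(R3)** $|H_a^\sharp(\ell)|\le1$, $|e_a(\ell)|\le1/m$ and $\|p_a\|_\infty\le k^s$, for all $\|\ell\|=1$ and $|\xi|\le1/K$.

Fix $E\subseteq\Omega$. Let $a$ vanish on $E$ and have independent uniform signs elsewhere. We claim that $a$ is regular with probability $1-o(1)$, uniformly in $E$.

At a fixed point, each condition has the form $|Z^{-1}\sum_wa_wF_w|\le S$, where
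$$F_w=\int e^{i\eta Kt_w}\Psi(\eta,y_w)\,d\eta,\qquad\sum_{j\in\mathbb Z}\ \sup_{\eta\in[j,j+1]}|\Psi(\eta,y_w)|\lesssim S,$$
or $F_w$ is the real part of such an integral. This follows from the Fourier representations of $\varphi$ and $\Lambda$ and from Lemma 10. For $e_w$, the range $|\eta|\le m$ contributes $O(k^{-1/2})$ and its complement contributes $O(1/m)$.

Apply Bessel's inequality in the integer $Kt_w$ on each interval $[j,j+1]$, and then sum over the $J_1^{d-1}$ values of $y_w$. This gives $\sum_w|F_w|^2\lesssim J_1^{d-1}S^2$. By Hoeffding's inequality, the condition holds with $S/2$ in place of $S$, except with probability $O(e^{-c\log^2n})$. The variables $z,x,\ell,\xi$ range over bounded sets, the sums are $n^{O(1)}$-Lipschitz in them, and $S\ge n^{-O(1)}$. A net of polynomial size proves the claim.

Let $\mathcal A_E$ be the set of sign vectors that become regular when their entries on $E$ are set to zero. It contains at least half of $\{\pm1\}^\Omega$. By the bounded differences inequality, a uniform sign vector is within Hamming distance $J/20$ of $\mathcal A_E$, except with probability $e^{-c_1J}$. Choose $c_2\in(0,1/20]$ so small that there are at most $e^{c_1J/2}$ sets $E$ with $|E|\le c_2J$. A union bound yields a regular $a^*\in\{\pm1\}^\Omega$ with the following property.

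> **(P)** For every $E$ with $|E|\le c_2J$, some regular $a$ vanishes on $E$ and agrees with $a^*$ in at least $0.9J$ entries.

Property (P) will let us test a network while ignoring any small set of points at which it is large.

**Step 4. The regression function.** Let $W(r)$ be the multiple of $\cos^{2m}r$ with mean one. Put $G=G_{a^*}$ and
$$\nu=\chi\,W(\phi)\,(\cos\phi+G),\qquad f_*=T\nu.$$
The means of $W(r)\cos r$ and $W(r)\sin^2r$ are $0$ and $1/(2m+2)$. These functions and $W$ have bounded $L^1$ norms over a period, so they have bounded antiderivatives once their means are removed. One integration by parts in $b$, together with (R1), gives
$$\int\chi\omega W(\phi)=1+O(1/k),\qquad\int\chi\omega GW(\phi)\cos\phi=O(K/k),\qquad\int\chi\omega W(\phi)\sin^2\phi=O(1/m). \tag{10}$$
Since $|\cos\phi+G|\le1+G\cos\phi$, we obtain
$$\gamma(f_*)\le\int\omega|\nu|\le1+1/m.$$

Write $f_*=g+f_1$, where $g=T(\chi G)=Z^{-1}\sum_wa_w^*g_w$. The function $f_1$ is a combination of $T(\chi e^{ij\phi})$ for $1\le|j|\le2m+1$ and of $T(\chi Ge^{ij\phi})$ for $1\le|j|\le2m$, with coefficients bounded by one. By Lemma 10(1) and (R2),
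$$|\nabla^lf_1|\lesssim(mk)^lk^{-s},\qquad0\le l\le d+2. \tag{11}$$
Put $v=c_*K^{-2}/Z\asymp R^{d-1}K^{-s}/\log n$, so that $k^{-s}=o(v)$. By (7), the contributions of the other bumps near each $w$ are negligible. Hence (7), (9) and (11) give $|f_*|\lesssim v$ and, for a small constant $c_3\in(0,1/2)$,
$$v/2\le a_w^*\,\Delta_{w+\xi}f_*\le2v,\qquad w\in\Omega,\quad|\xi|\le c_3/K. \tag{12}$$

Let $0\le\chi_1\le1$ be a smooth cutoff supported in $2\mathbb B^d$, with $|\nabla^l\chi_1|\lesssim R^l$. Choose it to vanish on $\mathbb B(x_0,1/(2R))$ and to equal one on $\mathbb B^d\setminus U$, where $U=\mathbb B(x_0,3/(4R))$. Define
$$h=\bar M\chi_1f_*,\qquad\bar M=M/(1+2/m).$$
By (7), the function $\chi_1g$ is negligible in the supremum norm. By (5), its derivatives up to order $d+2$ are polynomially bounded. Its Hölder norm is therefore negligible, by interpolation. Interpolating (11) as well, we find that $h$ has Hölder norm $O(M(mk)^\alpha k^{-s})=O(n^{-\epsilon}m^\alpha)=o(1)$. Thus $h\in\mathcal H^\alpha$ and $\|h\|_\infty\lesssim Mk^{-s}$.

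Apply Lemma 4 to $(1-\chi_1)f_*$ on $\mathbb B^d$, with $\bar\rho=2\rho_0$. Here $\delta=o(1/R)$, so (6) verifies its hypothesis. The resulting correction has norm
$$O(\delta^{-s}v)=O(n^{-\epsilon/4}R^{d-1})\le1/m.$$
Subtracting it from $f_*$ and multiplying by $\bar M$ gives an interpolant of $h$ with norm at most $M$. This proves part (1).

**Step 5. A family of certificates.** Let $p_0=\operatorname{Re}p[\psi\omega,\phi]$. For a regular $a$ and a shift $\xi$, define
$$\Pi(f)=\int\Big(p_0+\frac14p_a\Big)f\,dx-\frac K{4Z}\sum_wa_w\Delta_{w+\xi}f.$$
Lemma 10(2), (8), (R3) and the identity $\cos2\phi=1-2\sin^2\phi$ give $\Pi(\sigma(\ell))=F^\sharp(\ell)+O(\|\ell\|/m)$, where
$$F=\psi\Big(\omega\cos\phi-\frac12H_a\sin^2\phi\Big)-\frac14(1-\psi)H_a.$$
Condition (R3) says that $|H_a|\le\omega$. Since $|\cos\phi|+\frac12\sin^2\phi\le1$, it follows that $|F|\le\omega$. Moreover, $\int F\nu=1+O(1/m)$ by (10). Therefore
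$$|\Pi(f)|\le(1+C/m)\gamma(f)\quad\text{for all }f\in\mathcal F_\sigma,\qquad\Pi(f_*)\ge1-C/m. \tag{13}$$

Take a function as in part (2), and denote its quotient by $\bar M$ by $f$. Then $\gamma(f)\le1+2/m$. Since $h=\bar Mf_*$ on $D$, we also have $\int_D|f-f_*|\,d\mu_n\le2n^{-\epsilon}k^{-s}$. On the event of Lemma 3,
$$\Big|\int\Big(p_0+\frac14p_a\Big)(f-f_*)\,dx\Big|\lesssim k^s\log n\,\Big(n^{-\epsilon}k^{-s}+\Big(\frac{\log n}n\Big)^{s/d}\Big)\lesssim\frac1m. \tag{14}$$
The vector $a=0$ is regular. For this choice, (13) and (14) give $\gamma(f)\ge1-O(1/m)$, which is the required bound on the norm. For general regular $a$, they give
$$\frac KZ\sum_wa_w\Delta_{w+\xi}(f_*-f)\le\frac Cm. \tag{15}$$

**Step 6. The network is large on a set of large measure.** For $|\xi|\le c_3/K$, let $E(\xi)$ consist of those $w$ for which $|f|\ge v/40$ at one of the three points used by $\Delta_{w+\xi}$. Suppose that $|E(\xi)|\le c_2J$, and choose $a$ by (P). Wherever $a_w\ne0$, we have $|\Delta_{w+\xi}f|\le v/10$. By (12), the left side of (15) is at least
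$$\frac{KJv}{Z}\Big(0.9\cdot\frac12-0.1\cdot2-\frac1{10}\Big)\asymp\frac{J}{KZ^2}\asymp\frac1{R^2\log^2n}.$$
This contradicts (15), because $m=R^3$. Hence $|E(\xi)|>c_2J$ for every such $\xi$.

As $\xi$ varies, the $3J$ evaluation points sweep out disjoint balls of radius $c_3/K$. These balls lie in $\mathbb B(x_0,1/(2R))$, where $h=0$. Integrating over $\xi$ and using (6), we get
$$\mu\{h=0,\ |f|\ge v/40\}\gtrsim\rho_0JK^{-d}\asymp\rho_0R^{-2d}.$$
The right side is of larger order than $n^{-\epsilon}K^d/n$. Finally, $\bar Mv/40\ge n^{-\epsilon}MK^{-s}$, which proves part (2). ∎
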